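# Locating Segregation Within Its Bounds: A Two-Thirds Law for the Duncan Index

Claude

*Autonomous unpublished manuscript*

**Abstract**

With units of size $K$, a segregation index is only known to lie between sharp bounds, set by the first $K$ moments of the unit-level probability $p$. We ask where the true index lies between them, when the distribution of $p$ is fixed and $K$ grows. If its distribution function has a finite positive derivative at the mean, the Duncan index lies asymptotically two thirds of the way from the lower to the upper bound. Nothing else is assumed. The Theil index obeys no such universal law. Under regular variation at zero, its limit position is an explicit function of the exponent and can be any number in $(0,1)$. We then ask how many units $n$ are needed to recover the bounds. Under a Szegő condition and local regularity of the density, we obtain the limit probability that the estimated moments are valid, with a transition at $n$ of order $4^K/\sqrt K$. Asymptotically, the estimated Duncan interval has either the right length or length zero.

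**JEL Classification:** C13, C14, J71.

**Keywords:** segregation, small units, partial identification, moment problem.

## 1 Introduction

When firms or classrooms are small, the minority share observed in a unit is a noisy measure of the probability $p$ that one of its members belongs to the minority. D'Haultfœuille and Rathelot (2013, 2017; hereafter DR) show that units of size $K$ reveal exactly the first $K$ moments of $p$, and they compute the resulting sharp bounds on segregation indices. A reader who wants a single number will usually take the midpoint, a choice with a minimax justification (Song, 2014). Since every point of the interval is compatible with the data, there seems to be little more to say.

The simulations of DR nonetheless contain a regularity on which they do not comment. In their continuous designs with fixed unit size, the true Duncan index is almost always between 62% and 66% of the way up its identified interval. This holds for $K=3$ as for $K=9$, and for minority shares of 3% as of 24%.

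Earlier work has addressed different questions. The theory of Markov and Krein describes the distributions that attain moment bounds (Krein and Nudel'man, 1977). Approximation theory gives the order of the width (Freud, 1955), and exact constants for particular weights, which we review in Subsection 2.4. Statistical work on binomial mixtures has studied minimax rates (Tian et al., 2017; Vinayak et al., 2019; Lee and Kennedy, 2026) and bounds on other functionals (Singh and Singh, 2026). To our knowledge, the position of the true index within its bounds has not been studied.

Our first contribution is to show that this position tends to $2/3$ for the Duncan index as $K\to\infty$. The only condition is that the distribution function of $p$ have a finite positive derivative at one point, the mean. The distribution may have atoms and gaps, and need not have a density anywhere. We also find the first-order size of the distance to each bound. For the Theil index the answer is different. If the distribution function is regularly varying at zero, the position converges, but its limit depends on the exponent.

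Our second contribution concerns estimation. DR, like Wood (1999), observe in simulations that the estimated moments often correspond to no distribution, in which case the estimated interval collapses to a point. Under a Szegő condition and local regularity of the density, we derive the limit probability of this event, constants included. We show that when the Duncan interval does not collapse, it is accurate up to a negligible fraction of its width. We also find sample sizes at which collapse has probability tending to one, although both bounds can be recovered by discarding a vanishing fraction of the moments.

Section 2 treats identification and Section 3 estimation. Section 4 compares the results with the simulations of DR, and Section 5 concludes. All proofs are in the appendix. Table and proposition numbers attributed to DR refer to their 2013 version.

## 2 Identification

### 2.1 The setting

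A unit has $K$ members, of whom $X$ belong to the minority, with $X\mid p\sim B(K,p)$. The distribution $F$ of $p$ has infinite support and does not depend on $K$. We write $F$ also for its distribution function, and let $m=E(p)$ and $L=\lfloor K/2\rfloor$. The distributions observationally equivalent to $F$ form the set $\mathcal P_K$ of distributions on $[0,1]$ with the same first $K$ moments.

For an index $\theta$, let $\underline\theta_K$ and $\overline\theta_K$ be its minimum and maximum over $\mathcal P_K$. We study the position
$$\operatorname{pos}_K(\theta)=\frac{\theta(F)-\underline\theta_K}{\overline\theta_K-\underline\theta_K}.$$
With $\Delta_t(G)=\int|x-t|\,dG(x)$, the Duncan and Theil indices of DR (2013) are
$$D=\frac{\Delta_m(F)}{2m(1-m)},\qquad T=1-\frac{E(p\ln p)}{m\ln m}.$$
We also use $\lambda_K(s)=\max_{G\in\mathcal P_K}G(\{s\})$, the largest atom at $s$ that the data allow. This quantity is identified.

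### 2.2 The Duncan index

**Theorem 2.1** *Suppose that $F$ is differentiable at $t\in(0,1)$, with $f=F'(t)\in(0,\infty)$. Then, as $K\to\infty$,*
$$\Delta_t(F)-\min_{\mathcal P_K}\Delta_t\sim\frac{\lambda_K(t)^2}{6f},\qquad \max_{\mathcal P_K}\Delta_t-\Delta_t(F)\sim\frac{\lambda_K(t)^2}{12f}.$$

If $F$ is absolutely continuous, the hypothesis holds at $F$-almost every $t$. The Duncan index corresponds to $t=m$.

**Corollary 2.2** *Suppose that $F$ is differentiable at $m$, with $0<F'(m)<\infty$. Then $\operatorname{pos}_K(D)\to2/3$, that is,*
$$D=\tfrac13\underline D_K+\tfrac23\overline D_K+o(\overline D_K-\underline D_K).$$
*If moreover $F'>0$ almost everywhere on $[0,1]$ and $F$ has a continuous density near $m$, then*
$$\overline D_K-\underline D_K\sim\frac{\pi^2F'(m)}{2K^2}.$$

The midpoint thus understates segregation by one sixth of the width, asymptotically. The intuition is that, near $m$, the extremal distributions replace $F$ by a lattice. The lower bound puts a lattice point on the kink of $|x-m|$, as the trapezoidal rule does. The upper bound puts the kink halfway between two points, as the midpoint rule does. The first rule errs twice as much as the second, and in the opposite direction.

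The result does not contradict sharpness, because the extremal distributions change with $K$ while $F$ is fixed. For the same reason, the convergence is not uniform in $F$, and it does not justify reporting a shorter interval for a given $K$.

### 2.3 The Theil index

For $0<b<2$, let $\theta_b(G)=\int h_b\,dG$, where $h_b(x)=(x^b-x)/(b-1)$ and $h_1(x)=x\ln x$. The Theil index is an increasing affine function of $\theta_1$ on $\mathcal P_K$, so the two have the same position. With $\mathsf I_\nu$ and $\mathsf K_\nu$ the modified Bessel functions, define for $a>0$
$$\rho(a,b)=\frac{M_{a-1}}{M_{a-1}+M_a},\qquad M_\nu=\int_0^\infty u^{2a+2b-1}\frac{\mathsf K_\nu(u)}{\mathsf I_\nu(u)}\,du.$$

**Theorem 2.3** *Suppose that $F$ is regularly varying at zero with exponent $a>0$, that is, $F(cx)/F(x)\to c^a$ as $x\downarrow0$ for all $c>0$. Then $\operatorname{pos}_K(\theta_b)\to\rho(a,b)$. If $b\le1$, the function $\rho(\cdot,b)$ is continuous, tends to $1$ as $a\to0$ and tends to $0$ as $a\to\infty$.*

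The position of the Theil index is therefore governed by the units that almost never admit a minority member, and no fixed weighting of the bounds suits all distributions. For $a=1/2$ the integrals are elementary: $\rho(1/2,b)=(1-4^{-b})/(2-4^{-b})$, which is $3/7$ for the Theil index.

The theorem also shows that the derivative condition in Corollary 2.2 cannot simply be dropped.

**Corollary 2.4** *Suppose that $F$ is symmetric about $1/2$ and that $x\mapsto\Pr(|p-1/2|\le x)$ is regularly varying at zero with exponent $2a>0$. Then $\operatorname{pos}_K(D)\to1-\rho(a,1/2)$. This limit takes every value in $(0,1)$ as $a$ varies.*

### 2.4 Comparison with other approaches

By duality, the two gaps in Theorem 2.1 are the errors, in $L^1(F)$, of the best polynomial minorant and majorant of $|x-t|$. Motornyi and Motornaya (2005) study such errors for Lebesgue measure. Littmann (2006) solves the analogous problem for band-limited functions on the line. His constants are extreme values of Bernoulli polynomials, so the ratio of two to one is already present in that model. Carneiro and Littmann (2014) extend the band-limited theory to power weights. What Theorem 2.1 adds is that the same constants govern the polynomial problem for an arbitrary measure, under a condition at a single point.

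Theorem 2.3 uses the principal representations of Markov and Krein, which DR (2017) apply to compute the Theil bounds. It is related to the rates of Lubinsky and Rabinowitz (1984) and the expansions of Sidi (2009) for Gaussian quadrature of singular integrands. Here the measure is restricted only by its behavior at zero.

The main external input to both theorems is the local universality of Christoffel–Darboux kernels (Eichinger, Lukić and Simanek, 2021; Eichinger, Lukić and Woracek, 2024, hereafter ELW). We also borrow from Carneiro et al. (2013) the idea of writing a singular function as a mixture of kernels that share their extremal nodes.

## 3 Estimation

### 3.1 The probability of collapse

We observe $n$ independent units. Let $\tilde m$ be the unbiased estimator of the first $K$ moments obtained by inverting the empirical frequencies of $X$. Let $\mathcal M$ be the set of moment vectors of distributions on $[0,1]$. If $\tilde m\in\mathcal M$, DR estimate the bounds by optimizing over the distributions with moments $\tilde m$. Otherwise they project $\tilde m$ on $\mathcal M$, and their two estimated bounds coincide (DR, Proposition 3.1).

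**Assumption 3.1** *$F$ has a continuous positive density in neighborhoods of $1/2$ and of $m$. Moreover,*
$$S=\exp\left\{\int_0^1\frac{\ln\big(\pi F'(x)\sqrt{x(1-x)}\big)}{\pi\sqrt{x(1-x)}}\,dx\right\}>0.$$

The second part is Szegő's condition. The assumption holds for beta and probit-normal distributions, and still holds if an atom at zero is added. Let $\Phi$ be the standard normal distribution function, and
$$v^2=\frac{\sqrt\pi\,F'(1/2)\,4^{K-1}}{n\sqrt K}.$$

**Theorem 3.1** *Suppose that Assumption 3.1 holds, $K\to\infty$ and $n\ge K$. Then*
$$\Pr(\tilde m\in\mathcal M)=2\Phi(S/v)-1+o(1).$$

Each additional member per unit thus requires about four times as many units. The formula is simple because, asymptotically, only the last moment can fail. In the Chebyshev basis, its standard error is $v$, and the preceding moments confine it to an interval of half-length $S$. The link between this range and canonical moments is classical (Dette and Studden, 1997). Vinayak et al. (2019) also use the growth of Chebyshev polynomials in the Bernstein basis, to obtain rates.

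### 3.2 Estimation of the bounds

Collapse can be avoided by using fewer moments. For $J\le K$, let $\underline{\hat D}_J$ and $\overline{\hat D}_J$ be the estimators of DR applied to the first $J$ coordinates of $\tilde m$.

**Theorem 3.2** *Suppose that Assumption 3.1 holds, $J\le K$, $J\to\infty$ and $J^44^J/n\to0$. Then*
$$\underline{\hat D}_J=\underline D_J+o_P(J^{-2}),\qquad \overline{\hat D}_J=\overline D_J+o_P(J^{-2}),\qquad \tfrac13\underline{\hat D}_J+\tfrac23\overline{\hat D}_J=D+o_P(J^{-2}).$$
*If also $J/K\to1$, the two estimators equal the sharp bounds $\underline D_K$ and $\overline D_K$ up to $o_P(K^{-2})$.*

DR read the collapse in their simulations as a sign that sampling error dominates partial identification. This may be true at their sample sizes, but collapse does not imply it. If $n$ is of order $4^K/K$, the interval based on all moments is a point with probability tending to one. Yet $J=K-\lfloor\sqrt K\rfloor$ recovers both sharp bounds with an error that is negligible relative to the width.

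One might expect the interval based on all moments to shrink gradually as $\tilde m$ approaches the boundary of $\mathcal M$. Asymptotically it does not.

**Theorem 3.3** *Under the conditions of Theorem 3.1,*
$$\mathbb 1\{\tilde m\in\mathcal M\}\left(|\underline{\hat D}_K-\underline D_K|+|\overline{\hat D}_K-\overline D_K|\right)=o_P(K^{-2}).$$
*Consequently,*
$$\frac{\overline{\hat D}_K-\underline{\hat D}_K}{\overline D_K-\underline D_K}-\mathbb 1\{\tilde m\in\mathcal M\}\xrightarrow{P}0.$$

## 4 Numerical evidence

Our results are asymptotic, so we compare them with the values reported by DR for $\Phi^{-1}(p)\sim\mathcal N(\mu,2.13)$. We have run no new simulations.

**Table 1: Position of the Duncan index in the designs of DR.**

| $\mu$ | $K$ | Bounds | $D$ | Position | Two-thirds point |
|---|---|---|---|---|---|
| −3.26 | 3 | [0.563, 0.904] | 0.779 | 0.63 | 0.790 |
| −3.26 | 6 | [0.713, 0.820] | 0.779 | 0.62 | 0.784 |
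| −3.26 | 9 | [0.736, 0.801] | 0.779 | 0.66 | 0.779 |
| −3.26 | 12 | [0.758, 0.800] | 0.779 | 0.50 | 0.786 |
| −3.26 | 12 | [0.745, 0.800] | 0.779 | 0.62 | 0.782 |
| −2.26 | 6 | [0.644, 0.739] | 0.704 | 0.63 | 0.707 |
| −1.26 | 6 | [0.607, 0.666] | 0.646 | 0.66 | 0.646 |

*Note: bounds and true values are from Tables 1 and 2 of DR. The fifth row is from their Table 5, which reports a different interval for the same twelve moments.*

The two-thirds law is already a good guide at $K=3$. Convergence is slower for the Theil index in the baseline design $\mu=-3.26$, where the position is about 0.63 for $K\le9$. The limiting exponent $a=1/2.13$ is far from being reached at the relevant scales, since $xF'(x)/F(x)\simeq0.11$ at $x=0.01$.

In the same design, $F'(1/2)\simeq0.0565$, and numerical integration gives $S\simeq0.082$. For $K=12$ and $n=10^8$, Theorem 3.1 gives a probability of 0.98 that the interval does not collapse. DR report 97% in their footnote 13. The approximation is rougher for smaller $K$ and $n$. For $K=9$ and $n=10^4$ it gives 0.14, whereas their average estimated width is about 3% of the true one.

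## 5 Conclusion

For a fixed distribution and large $K$, the true index is not arbitrarily placed between its bounds. The Duncan index lies two thirds of the way up whenever the distribution function has a finite positive derivative at the mean. Under regular variation, the position of the Theil index is set by the lower tail.

We have given no rate for these limits, which would require a modulus of differentiability. Such a rate is what one would need to build confidence intervals around the two-thirds point. Another open question is where the point estimate of DR lies after the interval has collapsed.

## A Proofs

Let $\varphi_j$ be the orthonormal polynomials of $F$, and let
$$H_L(z,z')=\sum_{j<L}\varphi_j(z)\overline{\varphi_j(z')},\qquad w_G(z)=\int\frac{dG(x)}{x-z}.$$
A polynomial is called nonnegative if it is so on $[0,1]$. We use three classical facts.

**(F1)** A linear functional $\ell$ on polynomials of degree at most $K$ is represented by a positive measure on $[0,1]$ if and only if $\ell(q)\ge0$ for all nonnegative $q$. Applying this to $q\mapsto\ell(q)-\lambda q(s)$ shows that the largest atom at $s$ of such a measure is $\inf\{\ell(q):q\ge0,\ q(s)=1\}$.

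**(F2)** Let $G$ and $G'$ share their first $r$ moments, and let $R$ be a polynomial of degree at most $r+1$. Since $(R(x)-R(z))/(x-z)$ has degree at most $r$ in $x$, we have for $z\notin[0,1]$
$$R(z)\,[w_G(z)-w_{G'}(z)]=\int\frac{R(x)}{x-z}\,d(G-G')(x).$$

**(F3)** For $\operatorname{Im}z>0$, the values $w_G(z)$, $G\in\mathcal P_K$, lie in a disc of diameter $1/(\operatorname{Im}z\,H_L(z,z))$. This is the Weyl disc (Akhiezer, 1965, Theorem 1.2.3, together with Bessel's inequality in $L^2(G)$).

### Proof of Theorem 2.1

Let $\kappa=\kappa_L=H_L(t,t)$ and $\tau=\tau_L=f\kappa_L$. Both tend to infinity because $F(\{t\})=0$. Write $\operatorname{sinc}z=\sin(\pi z)/(\pi z)$. Theorem 1.1 of ELW states that, when $F'(t)=f\in(0,\infty)$,
$$\frac{H_L(t+z/\tau,\,t+z'/\tau)}{\kappa}\to\operatorname{sinc}(z-\overline{z'})\ \text{ locally uniformly on }\mathbb C^2,\qquad\frac{\kappa_{L+1}}{\kappa_L}\to1.\tag{A.1}$$

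We first show that the restriction of the support to $[0,1]$ has no first-order effect on the largest atom.

**Lemma A.1** *If $s=s_K=t+O(1/\tau)$, then $\kappa\lambda_K(s)\to1$.*

*Proof.* By (A.1), $H_{L+d}(s,s)/\kappa\to1$ for each fixed $d\ge0$. Taking $q(x)=H_L(x,s)^2/H_L(s,s)^2$ in (F1) gives $\lambda_K(s)\le1/H_L(s,s)$.

For the converse, fix a small $\varepsilon>0$. There is a polynomial $g$ with $g(x)^2\le x(1-x)$ on $[0,1]$ and $g(t)^2>(1-\varepsilon)t(1-t)$. Indeed, take $x(1-x)$ times a polynomial that approximates $\min\{(x(1-x))^{-1/2},(t(1-t))^{-1/2}\}$ closely from below. Let $d=\deg g+2$.

By the Markov–Lukács theorem, a nonnegative $q$ of degree at most $K$ is a sum of terms $A^2$ and $x(1-x)B^2$, with $\deg A\le L+1$ and $\deg B\le L$. The Cauchy–Schwarz inequality gives $A(s)^2\le H_{L+d}(s,s)\int A^2dF$ and, for large $K$,
$$(1-\varepsilon)s(1-s)B(s)^2\le(gB)(s)^2\le H_{L+d}(s,s)\int x(1-x)B^2\,dF.$$
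Summing, $(1-\varepsilon)q(s)\le H_{L+d}(s,s)\int q\,dF$. By (F1), $\liminf\kappa\lambda_K(s)\ge1-\varepsilon$. $\square$

Next we bound the width. Let $\Omega=f/\tau^2$, so that $\Omega\sim\lambda_K(t)^2/f$ by Lemma A.1. From $|x|=\frac2\pi\int_0^\infty\big(1-\frac{y^2}{x^2+y^2}\big)dy$ and the substitution $y=u/\tau$,
$$\frac{\Delta_t(G)-\Delta_t(G')}{\Omega}=-\frac2{\pi f}\int_0^\infty u\operatorname{Im}(w_G-w_{G'})(t+iu/\tau)\,du.\tag{A.2}$$
For $G,G'\in\mathcal P_K$, (F3) bounds the integrand in absolute value by $f/\chi_L(u)$, where
$$\chi_L(u)=\frac{H_L(t+iu/\tau,\,t+iu/\tau)}{\kappa}\to\frac{\sinh2\pi u}{2\pi u}.$$
The zeros of each $\varphi_j$ are real. Hence $\chi_L$ is a polynomial in $u^2$ with nonnegative coefficients and constant term one. For large $L$ we have $\chi_L(1)\ge2$, and therefore $\chi_L(u)\ge\max(1,u^2)$. Dominated convergence thus applies to (A.2), and
$$\limsup\frac{\max_{\mathcal P_K}\Delta_t-\min_{\mathcal P_K}\Delta_t}{\Omega}\le\frac2\pi\int_0^\infty\frac{2\pi u}{\sinh2\pi u}\,du=\frac14.\tag{A.3}$$

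**Lemma A.2** *Let $\sigma\in\{0,1/2\}$ and $s=t+\sigma/\tau$. Suppose that $G=G_K\in\mathcal P_K$ satisfies $\kappa G(\{s\})\to1$. Then $(\Delta_t(G)-\Delta_t(F))/\Omega$ tends to $-1/6$ if $\sigma=0$, and to $1/12$ if $\sigma=1/2$.*

*Proof.* Let $k(x)=H_L(x,s)/\kappa$. Let $\nu_G$ and $\nu_F$ be the images of $\kappa k^2dG$ and $\kappa k^2dF$ under $x\mapsto\xi=\tau(x-t)$. Both have total mass $H_L(s,s)/\kappa\to1$.

Since $\nu_G(\{\sigma\})\to1$, the measure $\nu_G$ converges weakly to $\delta_\sigma$. Differentiability gives $\kappa[F(t+\xi/\tau)-F(t)]\to\xi$. With (A.1), this shows that $\nu_F$ converges vaguely to $\operatorname{sinc}^2(\xi-\sigma)\,d\xi$. The limit has mass one, so the convergence is weak.

Apply (F2) with $R(x)=(x-s)k(x)^2$ and $z=t+iu/\tau$, where $u>0$. With $\omega=iu-\sigma$,
$$(w_G-w_F)(z)=\frac{f}{\omega\,k(z)^2}\int\frac{\xi-\sigma}{\xi-iu}\,d(\nu_G-\nu_F)(\xi).$$
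The integrand is bounded, continuous and zero at $\sigma$. Writing $4\sin^2\pi r=(1-e^{2\pi ir})+(1-e^{-2\pi ir})$ and taking residues gives
$$\int_{\mathbb R}\frac{r}{r-\omega}\operatorname{sinc}^2r\,dr=e^{i\pi\omega}\operatorname{sinc}\omega.$$
Since $k(z)\to\operatorname{sinc}\omega$, we obtain $(w_G-w_F)(z)\to-\pi f(\cot\pi\omega+i)$.

The imaginary part of this limit is $2\pi f/(e^{2\pi u}-1)$ if $\sigma=0$, and $-2\pi f/(e^{2\pi u}+1)$ if $\sigma=1/2$. By dominated convergence in (A.2), the two limits are
$$-4\int_0^\infty\frac{u\,du}{e^{2\pi u}-1}=-\frac16,\qquad 4\int_0^\infty\frac{u\,du}{e^{2\pi u}+1}=\frac1{12}.\qquad\square$$

By Lemma A.1, sequences as in Lemma A.2 exist for both values of $\sigma$. Their values of $\Delta_t$ differ by $(1/4+o(1))\Omega$. By (A.3), they therefore attain the minimum and the maximum up to $o(\Omega)$. $\square$

### Proof of Corollary 2.2

The first claim is Theorem 2.1 with $t=m$. If $F'>0$ almost everywhere, $F$ is regular by the Erdős–Turán criterion. For a regular measure on $[0,1]$ with a continuous positive density near $m$, Máté et al. (1991) show that
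$$\frac{\kappa_L}{L}\to\frac1{\pi F'(m)\sqrt{m(1-m)}}.\tag{A.4}$$
Substitute this in $\overline D_K-\underline D_K\sim\Omega/(8m(1-m))$. $\square$

### Proof of Theorem 2.3

**Reduction to two quadrature rules.** Let $W_G(y)=w_G(-y)$ and $c_b=1/(\Gamma(b)\Gamma(2-b))$. We have
$$h_b(x)-(x-1)=c_b\int_0^\infty\frac{y^b(x-1)^2}{(x+y)(1+y)^2}\,dy,$$
because both sides have second derivative $bx^{b-2}$ and vanish to second order at $x=1$. The integrand is $y^b$ times the sum of $1/(x+y)$ and an affine function of $x$. So, for $G$ and $G'$ with the same mean,
$$\theta_b(G)-\theta_b(G')=c_b\int_0^\infty y^b\,(W_G-W_{G'})(y)\,dy.\tag{A.5}$$

Now let $\kappa_L=H_L(0,0)$, $P(x)=\varphi_L(x)/\varphi_L(0)$ and $k(x)=H_{L+1}(x,0)/\kappa_{L+1}$. The zeros of $P$ and $k$ lie in $(0,1)$. The Gauss rule $G_L^-$ is supported on the zeros of $P$ and matches $2L-1$ moments of $F$. The Gauss–Radau rule $G_L^+$ is supported on $0$ and the zeros of $k$, and matches $2L$ moments. Its mass at zero is $\int k^2dF=1/\kappa_{L+1}$.

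For $G\in\mathcal P_K$, apply (F2) with $R=P^2$, $R=xk^2$ and $R=Pk$ in turn:
$$W_G-W_{G_L^-}=\frac1{P(-y)^2}\int\frac{P^2\,dG}{x+y}\ge0,\qquad W_{G_L^+}-W_G=\frac1{y\,k(-y)^2}\int\frac{xk^2\,dG}{x+y}\ge0,\tag{A.6}$$
$$W_{G_L^+}-W_{G_L^-}=\frac1{\kappa_{L+1}\,y\,P(-y)k(-y)}.\tag{A.7}$$
Since $G_{L+1}^\pm\in\mathcal P_K$, each bound on $\theta_b$ lies between the values at $G_L^\pm$ and $G_{L+1}^\pm$, with the corresponding sign.

**Scaling limits.** Let $c=\Gamma(a+1)^{2/a}$, $A(z)={}_0F_1(a;-cz)$ and $B(z)=z\,{}_0F_1(a+1;-cz)$. Theorems 1.6 and 1.9 of ELW provide a sequence $\tau=\tau_L\to\infty$, a regularly varying function of $\kappa=\kappa_L$, with the following properties:

- $\kappa F(\xi/\tau)\to\xi^a$ for $\xi>0$, and $\kappa_{L+1}/\kappa_L\to1$, so that $\tau_{L+1}/\tau_L\to1$;
- $H_L(z/\tau,z'/\tau)/\kappa\to[B(z)A(\overline{z'})-A(z)B(\overline{z'})]/(z-\overline{z'})$ locally uniformly;
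- $\tau x_1$ tends to the first zero of $A$, where $x_1$ is the smallest zero of $\varphi_L$.

Hence $k(z/\tau)\to B(z)/z$. The Christoffel–Darboux formula gives $P(x)=(1-x/x_1)H_L(x,x_1)/H_L(0,x_1)$, so that $P(z/\tau)\to A(z)$. With $r=2\sqrt{c\xi}$ and $u=2\sqrt{c\eta}$, these limits read
$$k(\xi/\tau)\to\xi^{-a/2}\mathsf J_a(r),\qquad k(-\eta/\tau)\to\eta^{-a/2}\mathsf I_a(u),\qquad P(-\eta/\tau)\to\frac u{2a}\eta^{-a/2}\mathsf I_{a-1}(u),$$
where $\mathsf J_a$ is the Bessel function of the first kind.

As in Lemma A.2, the probability measure $\kappa_{L+1}k^2dF$ converges weakly, in the variable $r$, to $2a\,\mathsf J_a(r)^2dr/r$, which has mass one. Recall that $\int_0^\infty r\,\mathsf J_a(r)^2(r^2+u^2)^{-1}dr=\mathsf I_a(u)\mathsf K_a(u)$. Then (A.6) yields
$$\frac\kappa\tau\,(W_{G_L^+}-W_F)(\eta/\tau)\to2a\,\eta^{a-1}\frac{\mathsf K_a(u)}{\mathsf I_a(u)}.$$
With the same normalization, (A.7) tends to $2a\eta^{a-1}/(u\,\mathsf I_{a-1}\mathsf I_a)$. The Wronskian identity $\mathsf I_{a-1}\mathsf K_a+\mathsf I_a\mathsf K_{a-1}=1/u$ then gives
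$$\frac\kappa\tau\,(W_F-W_{G_L^-})(\eta/\tau)\to2a\,\eta^{a-1}\frac{\mathsf K_{a-1}(u)}{\mathsf I_{a-1}(u)}.$$

The polynomial $\eta\mapsto(Pk)(-\eta/\tau)$ has nonnegative coefficients and constant term one, and its quadratic coefficient has a positive limit. By (A.7), both normalized differences are therefore at most $C/(\eta(1+\eta^2))$. Since $0<b<2$, dominated convergence applies in (A.5). For some $C_{a,b}>0$,
$$\theta_b(F)-\theta_b(G_L^-)\sim\frac{C_{a,b}M_{a-1}}{\kappa\tau^b},\qquad\theta_b(G_L^+)-\theta_b(F)\sim\frac{C_{a,b}M_a}{\kappa\tau^b}.$$
The right-hand sides are asymptotically unchanged when $L$ is replaced by $L+1$. This proves the convergence of the position.

**The range of $\rho$.** Let $b\le1$. Continuity in $a$ follows from dominated convergence. As $\mathsf I_a(u)\ge(u/2)^a/\Gamma(a+1)$,
$$M_a\le2^a\Gamma(a+1)\int_0^\infty u^{a+2b-1}\mathsf K_a(u)\,du=4^{a+b-1}\Gamma(a+1)\Gamma(b)\Gamma(a+b),$$
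which is bounded as $a\to0$. On the other hand $M_{a-1}\to\infty$ by Fatou's lemma, because $\mathsf K_{-1}(u)/\mathsf I_{-1}(u)\sim2/u^2$ at zero. So $\rho\to1$.

For large $a$, integrate by parts using $(\mathsf K_\nu/\mathsf I_\nu)'=-1/(u\mathsf I_\nu^2)$. This gives $M_\nu=(2a+2b)^{-1}\int u^{2a+2b-1}\mathsf I_\nu^{-2}du$. Let $\psi(y)={}_0F_1(a+1;ay)$. Using $\mathsf I_a\le u\mathsf I_{a-1}/(2a)$ and substituting $u^2=4ay$,
$$\frac{M_{a-1}}{M_a}\le\frac1a\,\frac{\int_0^\infty y^b\psi^{-2}dy}{\int_0^\infty y^{b-1}\psi^{-2}dy}.$$
For $a\ge1$ we have $1+y^2/12\le\psi(y)\le e^y$. The ratio is thus $O(1/a)$, and $\rho\to0$. $\square$

### Proof of Corollary 2.4

Let $Y=(2p-1)^2$, whose distribution function is regularly varying with exponent $a$. Every $G\in\mathcal P_K$ induces a distribution of $Y$ with the correct first $L$ moments. Conversely, the symmetric lift of any such distribution belongs to $\mathcal P_K$. Since $D=E\sqrt Y=E(Y)-E(h_{1/2}(Y))/2$, the result follows from Theorem 2.3. $\square$

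### Proof of Theorem 3.1

Write a polynomial of degree at most $K$ as $q(x)=\sum_j\beta_j(q)\binom Kjx^j(1-x)^{K-j}$. The true and estimated moments define the functionals
$$\ell(q)=E\beta_X(q),\qquad\tilde\ell(q)=\frac1n\sum_{i=1}^n\beta_{X_i}(q).$$
Let $q_k$ be the Chebyshev polynomial with $q_k(x)=\cos k\vartheta$ for $x=(1+\cos\vartheta)/2$, and let $e_k=\tilde\ell(q_k)-\ell(q_k)$. Constants $C$ depend on $F$ only.

**Lemma A.3** *(i) $E|e_k|\le C2^k/\sqrt n$ for all $k\le K$. (ii) $e_K/v\xrightarrow{d}\mathcal N(0,1)$ if $K\to\infty$ and $n\ge K$. (iii) $E|e_{K-r}|\le CvK^{-1/2}r2^{-r/2}$ for $1\le r<K$.*

*Proof.* Expanding $q_K(x)=\operatorname{Re}(\sqrt x+i\sqrt{1-x})^{2K}$ gives $\beta_j(q_K)=(-1)^{K-j}\binom{2K}{2j}\big/\binom Kj$. Let $d=j/K-1/2$. By Stirling's formula,
$$\beta_j(q_K)^2\le C4^Ke^{-4Kd^2}\ \text{ for all }j,\qquad\beta_j(q_K)^2\sim\tfrac12\,4^Ke^{-4Kd^2}\ \text{ for }d=O(K^{-1/2}).\tag{A.8}$$
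Raising the degree of the Bernstein basis replaces coefficients by convex combinations of neighboring ones. So $|\beta_j(q_k)|\le C2^k$, which proves (i).

Let $P_j=\Pr(X=j)$. The number $(K+1)P_j$ is the integral against $F$ of a beta density that concentrates at $j/K$. For a small $\varepsilon>0$, it therefore equals $F'(j/K)+o(1)$ uniformly over $|d|\le\varepsilon$. With (A.8),
$$\sum_j\beta_j(q_K)^2P_j\sim F'(1/2)\,4^{K-1}\sqrt{\pi/K}=nv^2.$$
Moreover $|\ell(q_K)|\le1$ and $\max_j\beta_j(q_K)^2/(n^2v^2)\le C\sqrt K/n\to0$. Lindeberg's theorem gives (ii).

For (iii), consider the operator $\mathcal Dg=(K+1)\sum_jB_j\int_0^1B_jg$, where the $B_j$ are the Bernstein polynomials of degree $K$. Its eigenfunctions are the shifted Legendre polynomials, with decreasing eigenvalues $\binom{2K+1}{K-k}\big/\binom{2K+1}K$, $k=0,\dots,K$ (Derriennic, 1981). If $q=\mathcal Dg$, then $\sum_j\beta_j(q)^2=(K+1)\int_0^1qg$. Since $|q_k|\le1$, it follows that
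$$\sum_j\beta_j(q_{K-r})^2\le(K+1)\binom{2K+1}K\Big/\binom{2K+1}r\le Cnv^2K\Big/\binom{2K+1}r.$$
For $r\ge2$, use $P_j\le1$ and $\binom{2K+1}r\ge(2K/r)^r\ge2^r(K/r)^2$. For $r=1$, use $P_j\le C/K$ when $|d|\le\varepsilon$. The other indices contribute an exponentially small multiple of $4^K$, by (A.8) in degree $K-1$ and one step of degree raising. In both cases $Ee_{K-r}^2\le Cv^2K^{-1}r^22^{-r}$. $\square$

**Transfer to the circle.** Let $\mu_F$ be the symmetric probability measure on the unit circle whose image under $e^{i\vartheta}\mapsto x$ is $F$. Its density with respect to $d\vartheta/2\pi$ is $\pi F'(x)\sqrt{x(1-x)}$.

By the Fejér–Riesz theorem, the nonnegative polynomials of degree at most $J$ are exactly the functions $|A(e^{i\vartheta})|^2$, where $A(z)=\sum_{i\le J}A_iz^i$ has real coefficients. With $\|\cdot\|$ the norm of $L^2(\mu_F)$,
$$\ell(|A|^2)=\|A\|^2,\qquad\tilde\ell(|A|^2)=\|A\|^2+2\sum_{k=1}^Je_k\sum_iA_iA_{i+k}.$$

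Since $S>0$, the density of $\mu_F$ equals $|g|^2$ for some $g\in H^2$ without zeros in the disc (Simon, 2005, Chapter 2). Hence $|A(z)|\le\|A\|/(|g(z)|\sqrt{1-|z|^2})$. Let $\gamma=5/4$. Cauchy's estimate on $|z|=1/\gamma$ gives $|A_i|\le C\gamma^i\|A\|$. Reversing the coefficients preserves the norm, so also $|A_{J-i}|\le C\gamma^i\|A\|$. Thus, for $\deg A\le J$,
$$\big|\tilde\ell(|A|^2)-\|A\|^2\big|\le\delta_J\|A\|^2,\qquad\delta_J=C\sum_{k=1}^J(J-k+1)\gamma^{J-k}|e_k|.\tag{A.9}$$
Treating the last term separately, we have for $\deg A\le K$
$$\big|\tilde\ell(|A|^2)-\|A\|^2-2e_KA_0A_K\big|\le3\delta_{K-1}\|A\|^2.$$
As $\gamma<\sqrt2$, Lemma A.3 gives
$$E\delta_J\le C2^J/\sqrt n,\qquad E\delta_{K-1}\le Cv/\sqrt K.\tag{A.10}$$

**Conclusion.** Passing to subsequences, we may assume that $v$ converges in $[0,\infty]$. Suppose first that $v\to\infty$. Since $\tilde m\in\mathcal M$ implies $|e_K|\le2$, Lemma A.3(ii) shows that this event has vanishing probability.

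Suppose next that $v$ is bounded. Let $\Psi_j$ be the monic orthogonal polynomials of $\mu_F$, and $\Psi_j^*(z)=z^j\Psi_j(1/z)$. They satisfy $\Psi_{j+1}=z\Psi_j-\alpha_j\Psi_j^*$ with real $\alpha_j$. Szegő's theorem states that $\|\Psi_K\|^2=\prod_{j<K}(1-\alpha_j^2)\to S$ (Simon, 2005, Chapter 2). In particular $\alpha_j\to0$.

Decompose $A=A'+y_1\Psi_K+y_2\Psi_K^*$, with $A'$ in the span of $z,\dots,z^{K-1}$. Then $A'$ is orthogonal to $\Psi_K$ and $\Psi_K^*$, and
$$A_K=y_1-\alpha_{K-1}y_2,\qquad A_0=y_2-\alpha_{K-1}y_1,\qquad\langle\Psi_K,\Psi_K^*\rangle=-\alpha_{K-1}\|\Psi_K\|^2.$$
With $|y|^2=y_1^2+y_2^2$, we obtain, uniformly in $A$,
$$\tilde\ell(|A|^2)=\|A'\|^2+S|y|^2+2e_Ky_1y_2+o_P(1)\big(\|A'\|^2+|y|^2\big).\tag{A.11}$$
Fix $\eta\in(0,S)$. Outside an event of vanishing probability, this form is positive definite if $|e_K|\le S-\eta$, and takes a negative value if $|e_K|\ge S+\eta$. By (F1), $\tilde m\in\mathcal M$ in the first case and $\tilde m\notin\mathcal M$ in the second. The limit law of $e_K$ has no atom at $\pm S$, so letting $\eta\to0$ proves the theorem. $\square$

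### Proof of Theorem 3.2

By (A.10), $\delta=\delta_J=o_P(J^{-2})$. Let $\tilde{\mathcal P}_J$ be the set of distributions on $[0,1]$ whose first $J$ moments are the estimated ones. By (A.9), $(1-\delta)\ell\le\tilde\ell\le(1+\delta)\ell$ on nonnegative polynomials of degree at most $J$. When $\delta<1$, (F1) has two consequences:

(a) for each $G\in\mathcal P_J$, there is $\tilde G\in\tilde{\mathcal P}_J$ with $\tilde G\ge(1-\delta)G$;

(b) for each $\tilde G\in\tilde{\mathcal P}_J$, there is $G\in\mathcal P_J$ with $G\ge\tilde G/(1+\delta)\ge(1-\delta)\tilde G$.

Here the inequalities are between measures. In both cases $|\Delta_m(G)-\Delta_m(\tilde G)|\le\delta$. Replacing $m$ by $\tilde m_1$ changes the Duncan index by $O_P(n^{-1/2})$, uniformly over distributions. This proves the first two statements.

Assumption 3.1 implies all the hypotheses of Corollary 2.2, which gives the third statement. The corollary also shows that the bounds for $J$ and for $K$ differ by $o(K^{-2})$ when $J/K\to1$. $\square$

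### Proof of Theorem 3.3

As before, we may assume that $v$ is bounded, since otherwise $\Pr(\tilde m\in\mathcal M)\to0$ along the subsequence considered. Then $J=K-\lfloor\sqrt K\rfloor$ satisfies the conditions of Theorem 3.2. Since $\tilde{\mathcal P}_K\subset\tilde{\mathcal P}_J$, on the event $\tilde m\in\mathcal M$ the estimated interval is contained in $[\underline D_K,\overline D_K]$, up to $o_P(K^{-2})$. It remains to show that it reaches both endpoints.

Fix $\eta\in(0,S)$ and work on the event $|e_K|\le S-\eta$. Use the notation of the proof of Theorem 2.1 with $t=m$. Let $L'=\lfloor J/2\rfloor$ and $s=m+\sigma/\tau_{L'}$, with $\sigma\in\{0,1/2\}$. By (A.4) and Lemma A.1, $\lambda=\lambda_K(s)\sim1/\kappa_{L'}$. Let $z$ be a point of the circle that is mapped to $s$.

By (F1), $|A(z)|^2\le\|A\|^2/\lambda$ for every real $A$ of degree at most $K$. Applying this to the real linear functionals $\operatorname{Re}A(z)$ and $\operatorname{Im}A(z)$ gives
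$$\sum_{j\le K}\frac{|\Psi_j(z)|^2}{\|\Psi_j\|^2}\le\frac2\lambda.$$
On the circle $|\Psi_j^*|=|\Psi_j|$, so the recursion shows that $|\Psi_{j+1}(z)/\Psi_j(z)|\to1$ uniformly. Any fixed number of final terms in the sum are therefore asymptotically equal. It follows that $|\Psi_K(z)|^2=o(1/\lambda)$.

In the decomposition used for (A.11), we thus have $\sqrt\lambda\,|A(z)|\le\|A'\|+o(1)|y|$. By the Cauchy–Schwarz inequality and (A.11),
$$\lambda|A(z)|^2\le(1+o(1))\big(\|A'\|^2+\eta|y|^2\big)\le(1+o_P(1))\,\tilde\ell(|A|^2),$$
uniformly in $A$. By (F1), some $\tilde G\in\tilde{\mathcal P}_K$ has an atom of mass at least $(1-o_P(1))\lambda$ at $s$.

Property (b) then gives $G\in\mathcal P_J$ with $\kappa_{L'}G(\{s\})\xrightarrow{P}1$ and $|\Delta_m(G)-\Delta_m(\tilde G)|=o_P(K^{-2})$. Lemma A.2 holds for every deterministic sequence, and hence in probability for random ones. It shows that $G$ attains the lower bound if $\sigma=0$, and the upper bound if $\sigma=1/2$, up to $o_P(K^{-2})$. The same is therefore true of $\tilde G$.

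Finally, the probability that $\tilde m\in\mathcal M$ and $|e_K|>S-\eta$ is at most $\Pr(\big||e_K|-S\big|<\eta)+o(1)$, which is arbitrarily small for small $\eta$. This proves the first statement. The second follows because $\overline D_K-\underline D_K$ is of exact order $K^{-2}$, and the estimated bounds coincide when $\tilde m\notin\mathcal M$. $\square$
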